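# On the Minimum Event Rate of Resilient Consensus Using a High-Gain Auxiliary Layer

Claude

*Autonomous unpublished manuscript*

**Abstract.** An auxiliary layer attenuates constant False Data Injection (FDI) attacks through a large inter-layer gain β, and event-triggering has been proposed to limit the resulting communication. This paper determines how few events suffice as β → ∞, for undirected layers that exchange their states through zero-order holds. We consider all mechanisms that keep both layers bounded uniformly in β and whose mean sampling error tends to zero. If the singular values of the coupling matrix are rationally independent, the closure of the set of achievable worst-case event rates is, to leading order, $1/R_x+1/R_z\le 1/(C\beta^2)$, with $C$ given by a concave maximization. Layer-wise threshold triggering attains every interior point. For any invertible coupling, the saving over synchronous periodic sampling within this class is at most $1-8/\pi^2\approx19\%$, and it is zero if the layers transmit together. In the rationally independent case we also identify the sustained oscillation caused by threshold triggering: for generic initial states and slowly varying attacks, its modal amplitudes are proportional to the maximizer that defines $C$.

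## I. Introduction

### A. Motivation and Literature Review

A consensus network can be protected against bounded FDI attacks by coupling it competitively to a layer of virtual agents [2], [3]. The protection against constant attacks improves with the inter-layer gain β. Purohit and Jain [1] made both directions of this coupling event-triggered. They gave one mechanism in which the layers transmit together, and a dynamic one, based on [4], in which each layer has its own trigger. They proved practical consensus and a positive minimum inter-event time (MIET).

Their simulations show more frequent events for larger β, as well as sustained oscillations. They also caution that the MIET may fall below one processor cycle. Their analysis does not tell whether these effects come from the particular triggers or from the architecture. We therefore ask how many events an auxiliary layer needs when the trigger is chosen as well as possible.

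Comparisons with periodic sampling are known in other settings. Event-triggering performs better for first-order stochastic systems [5]. It cannot improve both the $\ell_2$ gain and the rate of optimal periodic control under the discrete-time assumptions of [6]. Level-triggering can perform worse for noisy consensus with many agents [7]. None of these results covers two sampled channels inside a high-gain loop.

Several ingredients of our analysis are classical. A zero-order hold generates energy, which limits the stiffness of a periodically sampled virtual spring [8]. The rate of threshold, or send-on-delta, sampling is approximately the mean signal speed divided by the threshold [9]. Such sampling can sustain oscillations in feedback [10], and sampling densities can be optimized for a given signal [11]. Here, however, the sampling generates the signal being sampled. To our knowledge, no lower bound on the event rate was known for this architecture.

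### B. A Description of the Approach

We start from an exact balance: each transmission adds the square of the sampling error to the energy of each mode. Only the intra-layer damping removes this energy, and the damping does not grow with β. Per unit time, the held signal must therefore travel a distance of order β in jumps whose squares have a sum of order one. This takes of order $\beta^2$ jumps.

To find the constant, we apply this argument to a weighted sum of the logarithms of the modal energies and average over the fast rotation, in the spirit of [12]. Each choice of weights gives a lower bound. Threshold triggering turns out to select the best weights by itself, as the amplitudes of its own oscillation. The proof uses the logarithmic Lyapunov function known from population dynamics [13].

### C. Main Features and Contributions

All results concern large β and zero-order holds of the true states.

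- **(a)** From a nonzero initial state, every event sequence that keeps both layers bounded uniformly in β has MIET $O(\beta^{-2})$ (Theorem 1).
- **(b)** For mechanisms whose mean sampling error also vanishes, we give inner and outer bounds on the region of long-run event rates. They coincide for almost every coupling matrix, and for the one simulated in [1]. In that case the dynamic mechanism of [1], suitably tuned, comes arbitrarily close to the optimum (Theorems 2–4).
- **(c)** For the same matrices, generic initial states and slowly varying attacks, we find the limiting amplitudes and rates of threshold triggering. The rates depend on the two thresholds only through their ratio (Theorem 5).

Section V-B shows that the condition on the sampling error in (b) cannot be dropped in general.

### D. Preliminaries

*Notations:* $\|\cdot\|$ is the Euclidean norm or its induced matrix norm, and $\mathrm{sat}_b$ is the projection onto $[-b,b]$. Signals are right-continuous, and superscripts $-$ and $+$ denote values before and after an event. For an interval $I=(s,t]$ of length $|I|$, the symbol $\sum_I$ is a sum over the event times in $I$. Constants in $O(\cdot)$ do not depend on β, on time, or on the solution within the family considered.

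## II. System and Attack Models and Problem Description

### A. Two-Layer System and Attack Model

Let $x\in\mathbb R^N$ be the deviation of the followers from the leader, and let $z\in\mathbb R^N$ be the state of the virtual agents. For undirected layers, the error system of [1] is

$$\dot x=Ax+\beta K\bar z+d,\qquad \dot z=Hz-\beta K^\top\bar x. \tag{1}$$

Here $\bar x$ and $\bar z$ are the most recently transmitted states. Both layers transmit at $t=0$, and each has finitely many events in bounded intervals. The matrices $-A$ and $-H$ are the grounded Laplacians of the layers. We use only the following properties.

**Assumption 1.** $A$ and $H$ are symmetric, with all eigenvalues at most $-\alpha<0$, and $K$ is invertible. An attack is a function $d(x,t)$, Lipschitz in $x$ and measurable in $t$, with $\|d\|\le\bar D$.

Write $w=(x,z)$, $\bar w=(\bar x,\bar z)$ and $e=(e_x,e_z)=w-\bar w$. The jump of $\bar w$ at an event is $\Delta=(\Delta_x,\Delta_z)$. Let $n_x(I)$ and $n_z(I)$ count the events of the two layers in $I$. The event rates are

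$$R_x=\limsup_{T\to\infty}\frac{n_x((0,T])}{T},\qquad R_z=\limsup_{T\to\infty}\frac{n_z((0,T])}{T}.$$

### B. Modal Coordinates and Rate Constants

Take a singular value decomposition $K=U_x\Sigma U_z^\top$ with $\Sigma=\mathrm{diag}\{\sigma_j\}$. Replace $x,d,z$ by $U_x^\top x,U_x^\top d,U_z^\top z$, and transform $A$ and $H$ accordingly. Norms are unchanged, and now $K=\Sigma$.

The columns of $U_x$ and $U_z$ that belong to a repeated singular value can be rotated together. We may thus arrange that $(A+H)_{jk}=0$ whenever $j\ne k$ and $\sigma_j=\sigma_k$. These coordinates are used from now on, so that

$$\dot w=\beta J(w-e)+Mw+(d,0),\qquad J=\begin{bmatrix}0&\Sigma\\-\Sigma&0\end{bmatrix},\quad M=\begin{bmatrix}A&0\\0&H\end{bmatrix}. \tag{2}$$

Mode $j$ has amplitude $r_j=(x_j^2+z_j^2)^{1/2}$ and damping $a_j=-(A+H)_{jj}/2\ge\alpha$. For $p\in[0,\infty)^N$ and $\phi\in\mathbb R^N$, define

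$$Q(p)=2\sum_ja_jp_j^2,\qquad \ell(p,\phi)=\lim_{S\to\infty}\frac1S\int_0^S\Big(\sum_j\sigma_j^2p_j^2\cos^2(\sigma_ju-\phi_j)\Big)^{1/2}du.$$

The integrand is almost periodic, so the limit exists, and it is locally Lipschitz in $(p,\phi)$. Let $\ell_-(p)$ and $\ell_+(p)$ be its minimum and maximum over $\phi$. The rate constants are

$$C_\pm=\max_{Q(p)=1}\ell_\pm(p)^2,\qquad \Gamma=\max_j\frac{\sigma_j^2}{a_j}. \tag{3}$$

By homogeneity, $\ell_\pm^2\le C_\pm Q$.

We call $K$ *nonresonant* if $\sigma_1,\dots,\sigma_N$ are linearly independent over $\mathbb Q$. Almost every $K$ is nonresonant. In that case Weyl's equidistribution theorem shows that $\ell(p,\phi)=\ell(p)$ does not depend on $\phi$. With $q_j=2a_jp_j^2$, both $C_-$ and $C_+$ then equal

$$C=\max_{q\ge0,\ \sum_j q_j=1}\bigg[\mathbb E\Big(\sum_jq_jX_j\Big)^{1/2}\bigg]^2,\qquad X_j=\frac{\sigma_j^2}{2a_j}\cos^2\theta_j, \tag{4}$$

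where the $\theta_j$ are independent and uniform on $[0,2\pi]$.

**Lemma 1.** *We have $(8/\pi^2)\Gamma\le4C_-\le4C_+\le\Gamma$. If $K$ is nonresonant, then:*

- *(a) $4C<\Gamma$, and the maximizer $p^\star$ in (3) is unique.*
- *(b) If $N\ge2$, then $p^\star$ has at least two nonzero entries.*
- *(c) If $k$ modes satisfy $\sigma_j^2/a_j\ge\Gamma'$, then $4C\ge\frac{2k}{2k+1}\Gamma'$.*

*Proof.* If $p$ is supported on mode $j$, then $\ell(p,\phi)=2\sigma_jp_j/\pi$, which gives the lower bound. Jensen's inequality gives $\ell(p,\phi)^2\le\frac12\sum_j\sigma_j^2p_j^2\le\Gamma Q(p)/4$.

(a) Jensen's inequality is strict because $\sum_j q_jX_j$ is not constant. The expectation in (4) is strictly concave in $q$ because the functions $X_j$ are linearly independent.

(b) By monotone convergence, the derivative of that expectation at vertex $j$ of the simplex, toward another vertex $k$, is $\mathbb E[(X_k-X_j)/(2\sqrt{X_j})]=+\infty$. Hence no vertex is a maximizer.

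(c) Put $q_j=1/k$ on these modes, and let $Z$ be the mean of $2\cos^2\theta_j$ over them. Then $4C\ge\Gamma'(\mathbb E\sqrt Z)^2$. Hölder's inequality gives $(\mathbb E\sqrt Z)^2\ge(\mathbb EZ)^3/\mathbb EZ^2=(1+\frac1{2k})^{-1}$. ∎

### C. Problem Description

A *mechanism* is any causal rule for choosing the event times. It may use the states of both layers and the past of the attack. It is *synchronous* if the layers always transmit together. We consider families of mechanisms, one for each large β.

**Definition 1 (Admissibility).** A family of solutions of (1) is *admissible* if there are $\vartheta<\infty$ and $\epsilon_\beta\to0$ such that, for all large β and all $t\ge0$,

$$\text{(i)}\ \ \|w(t)\|\le\vartheta,\qquad\qquad\text{(ii)}\ \ \int_t^{t+1}\|e\|\le\epsilon_\beta.$$

A family of mechanisms is admissible if, for each bounded set of initial states, its solutions under all attacks form an admissible family.

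Continuous communication has property (i). Property (ii) says that the held signals follow the true ones, at no prescribed speed of convergence. Given (i), it holds whenever the inter-event times are $o(1/\beta)$, and whenever the trigger enforces $\|e\|\le o(1)(1+\|w\|)$.

**Problem.** Call $(\rho_x,\rho_z)\in(0,\infty)^2$ *achievable* if some admissible family of mechanisms satisfies, from every initial state,

$$\limsup_{\beta\to\infty}\,\sup_d\frac{R_x}{\beta^2}\le\rho_x,\qquad\limsup_{\beta\to\infty}\,\sup_d\frac{R_z}{\beta^2}\le\rho_z.$$

Determine the closure $\mathcal R$ of the set of achievable pairs, and find mechanisms that attain them.

## III. Lower Bounds on the Inter-layer Event Rates

### A. Energy Balance and Arbitrary Event Sequences

Define the modal energies and their sum by

$$W_j=r_j^2-e_{x,j}^2-e_{z,j}^2,\qquad W=\sum_jW_j=2w^\top\bar w-\|\bar w\|^2.$$

**Lemma 2 (Energy balance).** *Between events,*

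$$\dot W_j=2\bar x_j(Ax+d)_j+2\bar z_j(Hz)_j. \tag{5}$$

*At an event, $W_j^+-W_j^-=\Delta_{x,j}^2+\Delta_{z,j}^2$. In particular, as long as $\|w\|\le\vartheta$,*

$$\sum_I\|\Delta\|^2=O(1+|I|). \tag{6}$$

*Proof.* Between events $\dot e=\dot w$, so $\dot W_j=2\bar x_j\dot x_j+2\bar z_j\dot z_j$. The two terms $\pm2\beta\sigma_j\bar x_j\bar z_j$ cancel. At an event of the physical layer, $e_x$ drops from $\Delta_x$ to zero, and likewise for the auxiliary layer. Finally, (6) holds because $W$ and the right side of (5) are $O(1)$. ∎

**Theorem 1 (Upper bound on MIET).** *Fix $w(0)\ne0$ and $\vartheta$. There are $T_0,c>0$ such that the following holds for all large β, every attack and every event sequence. If $\|w\|\le\vartheta$ on $[0,T_0]$, then each layer has at least $c\beta^2$ events in $I=(0,T_0]$. In particular, its MIET is at most $T_0/(c\beta^2)$.*

*Proof.* Let $W_0=W(0)=\|w(0)\|^2$. By Lemma 2, $W$ jumps only upward and otherwise has derivative $O(1)$. Hence $W\ge W_0/2$ on $I$ for some $T_0$ independent of β. It follows that $x^\top\bar x+z^\top\bar z\ge W_0/4$ on $I$. Moreover,

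$$\tfrac{d}{dt}\,x^\top\Sigma^{-1}z=\beta(z^\top\bar z-x^\top\bar x)+O(1).$$

Thus $\int_Iz^\top\bar z$ and $\int_Ix^\top\bar x$ differ by $O(1/\beta)$, and each is at least $W_0T_0/8-O(1/\beta)$. By the Cauchy–Schwarz inequality, $\int_I\|\bar z\|^2$ and $\int_I\|\bar x\|^2$ are bounded below by a positive constant.

The bounded function $x^\top\Sigma^{-1}\bar z$ has derivative $\beta\|\bar z\|^2+O(1)$ between events, and its jumps are $O(\|\Delta_z\|)$. Therefore $\sum_I\|\Delta_z\|\ge c'\beta$ for some $c'>0$. With (6),

$$n_z(I)\ge\frac{(\sum_I\|\Delta_z\|)^2}{\sum_I\|\Delta_z\|^2}\ge c\beta^2.$$

The same argument with $-\bar x^\top\Sigma^{-1}z$ bounds $n_x(I)$. ∎

### B. Long-Run Rates of Admissible Mechanisms

Fix an admissible family of solutions. We write $\mathcal E$ for any quantity with

$$|\mathcal E|\le\omega_\beta(1+|I|),$$

where $\omega_\beta\to0$ depends neither on $I$ nor on the solution. For example, $\int_I\|e\|=\mathcal E$. For a continuous function $F$, let

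$$\langle F\rangle(w)=\lim_{S\to\infty}\frac1S\int_0^SF(\exp(Ju)w)\,du.$$

**Lemma 3 (Averaging).** *Let $F$ be continuous on a compact set $\mathcal S$ that is invariant under $\exp(Ju)$ for all $u$. If $w\in\mathcal S$ on $I$, then $\int_IF(w)=\int_I\langle F\rangle(w)+\mathcal E$.*

*Proof.* First let $F=\prod_j(x_j+\mathrm iz_j)^{m_j}(x_j-\mathrm iz_j)^{k_j}$, and put $\xi=\sum_j\sigma_j(m_j-k_j)$. If $\xi=0$, then $\langle F\rangle=F$. Otherwise $\langle F\rangle=0$, and (2) gives

$$\dot F=-\mathrm i\beta\xi F+O(1+\beta\|e\|).$$

Integration yields $\int_IF=O\big((\beta^{-1}+\epsilon_\beta)(1+|I|)\big)$.

By the Stone–Weierstrass theorem, a continuous $F$ is uniformly within any $\varsigma>0$ of a linear combination of such monomials. Hence $\langle F\rangle$ exists, and the difference of the two integrals is at most $\big(2\varsigma+c_\varsigma(\beta^{-1}+\epsilon_\beta)\big)(1+|I|)$. Take the infimum over $\varsigma$. ∎

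We have $\langle x_jx_k\rangle=\langle z_jz_k\rangle$. This average vanishes if $\sigma_j\ne\sigma_k$, and it equals $r_j^2/2$ if $j=k$. Our choice of coordinates therefore gives

$$\big\langle2x_j(Ax)_j+2z_j(Hz)_j\big\rangle=-2a_jr_j^2. \tag{7}$$

For weights $p\in[0,\infty)^N$, define

$$L=\sum_jp_j^2\log W_j,\qquad Y=\mathrm{diag}\{p_j/\sqrt{W_j}\},\qquad\hat Y=\mathrm{diag}\{p_j/r_j\}.$$

Terms with $p_j=0$ are zero. In sums over events, $Y$ means $Y^+$.

**Lemma 4.** *Fix $p$ and $m>0$. Suppose that $W_j\ge m$ on $[s,t]$ whenever $p_j>0$. Then*

$$L(t)-L(s)\ge\sum_I\big(\|Y\Delta_x\|^2+\|Y\Delta_z\|^2\big)-Q(p)|I|+2\int_Ix^\top\hat Y^2d+\mathcal E, \tag{8}$$

$$\frac1\beta\sum_I\|Y\Delta_x\|\ge\ell_-(p)|I|+\mathcal E,\qquad\frac1\beta\sum_I\|Y\Delta_z\|\ge\ell_-(p)|I|+\mathcal E, \tag{9}$$

$$\frac1\beta\sum_I\big(\|Y\Delta_x\|^2+\|Y\Delta_z\|^2\big)^{1/2}\ge\|\Sigma p\|\,|I|+\mathcal E. \tag{10}$$

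*Proof.* Since $r_j^2\ge W_j$, the solution lies in the compact invariant set

$$\mathcal S=\{w:\|w\|\le\vartheta,\ r_j^2\ge m\text{ whenever }p_j>0\}.$$

Also $Y=\hat Y+O(\|e\|)$. By Lemma 2, $\dot Y=O(1)$ between events and $Y^+-Y^-=O(\|\Delta\|^2)$.

At an event, $\log(W_j^+/W_j^-)\ge(W_j^+-W_j^-)/W_j^+$, which gives the sum in (8). Between events,

$$\dot L=2x^\top\hat Y^2(Ax+d)+2z^\top\hat Y^2Hz+O(\|e\|).$$

Since $\hat Y$ is invariant under $\exp(Ju)$, Lemma 3 and (7) give (8).

For (9), fix $\varsigma>0$ and put

$$y=\hat Y\Sigma z,\qquad\psi=\frac{y}{(\|y\|^2+\varsigma^2)^{1/2}},\qquad f=\psi^\top Ye_x.$$

The vector $\psi$ is a smooth function of $w$ near $\mathcal S$, so $\dot\psi=O(\beta)$. In this paragraph, constants may depend on $\varsigma$. We also have $\|\psi\|\le1$ and $\psi^\top y\ge\|y\|-\varsigma$. Between events $\dot e_x=\beta\Sigma z+O(1+\beta\|e\|)$, and hence

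$$\dot f\ge\beta(\|y\|-\varsigma)-O(1+\beta\|e\|).$$

At an event of either layer, $e_x^-=e_x^++\Delta_x$, and hence

$$f^--f^+=\psi^\top Y^+\Delta_x+\psi^\top(Y^--Y^+)e_x^-\le\|Y^+\Delta_x\|+O(\|\Delta\|^2).$$

The function $f$ is bounded. Integrating and using (6), we obtain

$$\frac1\beta\sum_I\|Y\Delta_x\|\ge\int_I\|y\|-\big(\varsigma+c_\varsigma(\beta^{-1}+\epsilon_\beta)\big)(1+|I|).$$

After optimization over $\varsigma$, the last term is $\mathcal E$. Moreover, $\langle\|y\|\rangle=\ell(p,\phi)\ge\ell_-(p)$ for a phase vector $\phi$ depending on $w$. Lemma 3 now gives the first part of (9).

For the second part, use $y=-\hat Y\Sigma x$ and $f=\psi^\top Ye_z$. For (10), use $y=(\hat Y\Sigma z,-\hat Y\Sigma x)$ and $f=\psi^\top(Ye_x,Ye_z)$, noting that $\|y\|=\|\Sigma p\|$. ∎

The lower bound needs only one attack. It is memoryless and depends neither on β nor on the mechanism:

$$d_j(x)=\mathrm{sat}_\kappa(4a_{\max}x_j),\qquad\kappa=\bar D/\sqrt N,\qquad a_{\max}=\max_ja_j. \tag{11}$$

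**Theorem 2 (Necessary rates).** *Let $\bar D>0$, and fix an initial state with $r_j(0)>0$ for all $j$. Every admissible family of solutions under the attack (11) satisfies*

$$\limsup_{\beta\to\infty}\ C_-\beta^2\Big(\frac1{R_x}+\frac1{R_z}\Big)\le1-\frac{\kappa}{2a_{\max}\vartheta}. \tag{12}$$

*If the events are synchronous, then also $\liminf_{\beta\to\infty}(R_x+R_z)/\beta^2\ge\Gamma$.*

*Proof.* *Step 1: every mode stays excited.* Let $q_0=(\kappa/(4a_{\max}))^2$ and $m=\frac13\min\{q_0,r_1(0)^2,\dots,r_N(0)^2\}$. We claim that $W_j\ge m$ for all times and all $j$, once β is large.

Suppose not. Since $W_j$ jumps only upward, there is an interval $I=(s,t]$ with $W_j(s)\ge2m$, $W_j(t)\le m$, and $m\le W_j\le2m$ in its interior. By (5), $\dot W_j=F_j(w)+O(\|e\|)$, where

$$F_j=2x_j(Ax+d(x))_j+2z_j(Hz)_j.$$

Where $r_j^2\le q_0$, the saturation in $d_j$ is inactive along the whole orbit of $\exp(Ju)$. There (7) gives $\langle F_j\rangle=(4a_{\max}-2a_j)r_j^2\ge2a_{\max}m$. At the remaining times in the interior of $I$, we have $\|e\|^2\ge r_j^2-W_j\ge m$. In both cases $\langle F_j\rangle\ge2a_{\max}m-O(\|e\|)$. Lemmas 2 and 3 yield

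$$-m\ge W_j(t)-W_j(s)\ge2a_{\max}m|I|-\omega_\beta(1+|I|).$$

This is impossible once $\omega_\beta<\min\{m,2a_{\max}m\}$.

*Step 2: the energy budget.* Since $|x_j|\le\vartheta$, we have $x_jd_j\ge gx_j^2$ with $g=\min\{4a_{\max},\kappa/\vartheta\}$. Take any $p$ with $Q(p)=1$. Then $\langle2x^\top\hat Y^2x\rangle=\|p\|^2\ge1/(2a_{\max})$. By Step 1, $L$ is bounded and Lemma 4 applies on $I=(0,T]$. Thus

$$\sum_I\big(\|Y\Delta_x\|^2+\|Y\Delta_z\|^2\big)\le\Big(1-\frac g{2a_{\max}}\Big)T+O(1)+\mathcal E. \tag{13}$$

The left side is nonnegative. Hence $g\le2a_{\max}$, which forces $g=\kappa/\vartheta$.

*Step 3: counting events.* By the Cauchy–Schwarz inequality, the left side of (13) is at least

$$\frac{(\sum_I\|Y\Delta_x\|)^2}{n_x(I)}+\frac{(\sum_I\|Y\Delta_z\|)^2}{n_z(I)}.$$

Insert (9), divide by $T$, and let $T\to\infty$. This gives

$$(\ell_-(p)-\omega_\beta)^2\,\beta^2\Big(\frac1{R_x}+\frac1{R_z}\Big)\le1-\frac\kappa{2a_{\max}\vartheta}+\omega_\beta.$$

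Choosing $p$ with $\ell_-(p)^2=C_-$ proves (12).

For synchronous events, the sum in (10) has $n_x(I)=n_z(I)$ terms. The same argument gives $\liminf_\beta R_x/\beta^2\ge\|\Sigma p\|^2$. This equals $\Gamma/2$ when $p$ is supported on a mode that attains Γ. ∎

## IV. Design of Rate-Optimal Mechanisms and Steady-State Analysis

### A. Layer-wise Threshold Triggering

Let each layer transmit as soon as its own condition is met:

$$\|e_x\|\ge\delta_x(t),\qquad\qquad\|e_z\|\ge\delta_z(t). \tag{14}$$

The thresholds are continuous, and $\beta\delta_x\to\gamma_x>0$ and $\beta\delta_z\to\gamma_z>0$ uniformly over time and over solutions. Put $\gamma=\gamma_x+\gamma_z$. Constant thresholds $\gamma_x/\beta$ and $\gamma_z/\beta$ are the simplest case.

**Remark 1.** The dynamic mechanism of [1] has this form. In the notation of that paper, keep $c_1\beta$, $c_2\beta$ and the other design constants fixed, and start the internal variables at zero. Then $\delta_x^2=k(\eta+\Omega)$, where $\beta^2k$ has a positive limit and $\dot\eta=-\eta+O(\|e_x\|^2)$. Since $\|e_x\|\le\delta_x$, comparison gives $0\le\eta=O(\beta^{-2})$. The auxiliary layer is treated in the same way, and $\gamma_x^2/\gamma_z^2=c_2\Omega/(c_1\mu)$.

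**Theorem 3 (Sufficient rates).** *Let $\bar D\ge0$. The family (14) is admissible, and on bounded sets of initial states its MIET is at least a positive constant times $\beta^{-2}$. For large β,*

$$\|w(t)\|\le\max\{\|w(0)\|,\vartheta_0\},\qquad\limsup_{t\to\infty}\|w(t)\|\le\vartheta_0:=\frac{\bar D+2\|\Sigma\|\gamma}{\alpha}.$$

*Uniformly over all attacks and all initial states,*

$$\frac{\max\{\gamma_xR_x,\gamma_zR_z\}}{\beta^2}\le C_+\gamma+\bar D\sqrt{2C_+/\alpha}+o(1). \tag{15}$$

*Proof.* For large β the trigger enforces $\beta\|e\|\le2\gamma$. Since $J$ is skew-symmetric, (2) gives

$$\tfrac12\tfrac d{dt}\|w\|^2\le-\alpha\|w\|^2+\alpha\vartheta_0\|w\|.$$

This proves the bounds on $w$. Hence $\dot w=O(\beta)$, and an error needs a time at least of order $\beta^{-2}$ to reach its threshold. Solutions therefore exist for all time, and the family is admissible.

Let $\nu_x=n_x(I)/\beta^2$ and $\nu_z=n_z(I)/\beta^2$. Both are $O(1+|I|)$. Every jump of $\bar x$ has norm $(\gamma_x+o(1))/\beta$, and

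$$\sum_I\|\Delta_x\|\le\|e_x(s)\|+\int_I\|\dot x\|=\beta\int_I\|\Sigma z\|+O(1+|I|).$$

The analogous statements hold for $\bar z$. Since $\langle\|\Sigma z\|\rangle$ and $\langle\|\Sigma x\|\rangle$ are at most $\ell_+(r)$, Lemma 3 gives

$$\max\{\gamma_x\nu_x,\gamma_z\nu_z\}\le\int_I\ell_+(r)+\mathcal E. \tag{16}$$

Lemma 2, Lemma 3 and (7) give

$$W(t)-W(s)=\gamma_x^2\nu_x+\gamma_z^2\nu_z-\int_IQ(r)+2\int_Ix^\top d+\mathcal E. \tag{17}$$

Let $\bar Q$ be the mean of $Q(r)$ over $I$. We have $\ell_+\le\sqrt{C_+Q}$ and $2|x^\top d|\le\bar D\sqrt{2Q(r)/\alpha}$. By (16), (17) and Jensen's inequality,

$$\bar Q\le\big(\gamma\sqrt{C_+}+\bar D\sqrt{2/\alpha}\big)\sqrt{\bar Q}+\frac{O(1)+\mathcal E}{|I|}.$$

Therefore $\limsup_{t\to\infty}\sqrt{\bar Q}\le\gamma\sqrt{C_+}+\bar D\sqrt{2/\alpha}+o(1)$. Substituting this into (16) proves (15).

The rates do not depend on $s$, so we may choose $s$ such that $\|w\|\le2\vartheta_0$ from then on. The estimates use only this bound and $\beta\|e\|\le2\gamma$. They are thus uniform in the initial state. ∎

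We can now answer the Problem.

**Theorem 4 (Rate region).** *Let Assumption 1 hold with $\bar D>0$.*

*(a) We have*

$$\Big\{\frac1{\rho_x}+\frac1{\rho_z}\le\frac1{C_+}\Big\}\subseteq\mathcal R\subseteq\Big\{\frac1{\rho_x}+\frac1{\rho_z}\le\frac1{C_-}\Big\},$$

*and (14) achieves every interior point of the left set. For nonresonant $K$ the three sets coincide, and the infimum of $\rho_x+\rho_z$ is $4C$.*

*(b) Over admissible synchronous mechanisms, the infimum of $\rho_x+\rho_z$ is Γ, and periodic sampling approaches it.*

*(c) Over all admissible mechanisms, the infimum lies in $[(8/\pi^2)\Gamma,\Gamma]$. It is smaller than Γ for nonresonant $K$, and it equals $(8/\pi^2)\Gamma$ for $N=1$.*

*Proof.* The right inclusion follows from Theorem 2. For the left one, suppose that $C_+(1/\rho_x+1/\rho_z)=1-\varepsilon$ with $\varepsilon>0$. Choose

$$\gamma_x=\frac k{\rho_x},\qquad\gamma_z=\frac k{\rho_z},\qquad k=\frac{\bar D}{\varepsilon}\sqrt{\frac{2C_+}\alpha}. \tag{18}$$

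The right side of (15) is then $k+o(1)$, so $(\rho_x,\rho_z)$ is achievable.

The lower bound in (b) is part of Theorem 2. The Appendix shows that synchronous sampling with period $\tau/\beta^2$ is admissible for every $\tau<2/\Gamma$, which gives the upper bound. Part (c) follows from (a) and Lemma 1. ∎

**Remark 2 (Price of approaching the boundary).** Let $K$ be nonresonant. From small initial states, the design (18) keeps $\|w\|=O(\bar D/\varepsilon)$. By (12), every admissible family with the same rates has $\vartheta\ge\bar D/(2\sqrt Na_{\max}\varepsilon)$. The order $\bar D/\varepsilon$ is therefore optimal.

### B. The Sustained Oscillation

The next theorem explains why the two bounds meet. The weights that give the strongest lower bound are, up to scale, the amplitudes at which the threshold mechanism settles.

**Theorem 5 (Steady state).** *Let $K$ be nonresonant. Let $d=d(t)$ be bounded, uniformly continuous and independent of β; the case $d=0$ is included. Fix an initial state with $r_j(0)>0$ whenever $p_j^\star>0$, and put $r^\star=\gamma\sqrt C\,p^\star$. Under (14),*

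$$\lim_{\beta\to\infty}\limsup_{t\to\infty}\|r(t)-r^\star\|=0,$$

$$\lim_{\beta\to\infty}\frac{R_x}{\beta^2}=C\Big(1+\frac{\gamma_z}{\gamma_x}\Big),\qquad\lim_{\beta\to\infty}\frac{R_z}{\beta^2}=C\Big(1+\frac{\gamma_x}{\gamma_z}\Big). \tag{19}$$

*Proof.* Note that $\ell(r^\star)=\gamma C$ and $Q(r^\star)=\gamma^2C$. Consider the candidate Lyapunov function

$$V(r)=\sum_j\Big(r_j^2-r_j^{\star2}-r_j^{\star2}\log\frac{r_j^2}{r_j^{\star2}}\Big),$$

where the logarithmic term is absent if $r_j^\star=0$. It is nonnegative, vanishes only at $r^\star$, and has compact sublevel sets.

Let $v=V(r(0))+1$, and consider an interval on which $V\le v$. There the amplitudes with $r_j^\star>0$ are bounded away from zero, and $W_j=r_j^2+O(\beta^{-2})$. Hence Lemma 4 applies with $p=r^\star$, and $V=W-L+\text{const}+O(\beta^{-2})$.

We first show that the attack terms in (8) and (17) are $\mathcal E$. Replace $d$ by a constant on each subinterval of a small fixed length $\varsigma$. On each piece, apply Lemma 3 with $\langle x\rangle=\langle\hat Y^2x\rangle=0$. The total is $O\big((m_d(\varsigma)+\omega_\beta/\varsigma)(1+|I|)\big)$, where $m_d$ is the modulus of continuity of $d$. Taking the infimum over $\varsigma$ proves the claim.

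At each event of the physical layer, use

$$\|Y\Delta_x\|^2\ge\frac{2\gamma_x}\beta\|Y\Delta_x\|-\frac{\gamma_x^2}{\beta^2},$$

and do the same for the auxiliary layer. Then (8) and (9) give

$$L(t)-L(s)\ge\gamma^2C|I|-\gamma_x^2\nu_x-\gamma_z^2\nu_z+\mathcal E.$$

Subtracting this from (17) and applying (16), we obtain

$$V(r(t))-V(r(s))\le-\int_IP(r)+\mathcal E, \tag{20}$$

where

$$P=Q-2\gamma\ell+\gamma^2C=\Big(Q-\frac{\ell^2}C\Big)+\frac{(\ell-\gamma C)^2}C.$$

Both terms are nonnegative. By the uniqueness of $p^\star$, they vanish together only at $r^\star$.

Fix $\varsigma\in(0,\frac12)$, and let $P_0>0$ be the minimum of $P$ on the band $\{\varsigma\le V\le v\}$. For large β, (20) gives

$$V(r(t))\le V(r(s))+\varsigma-P_0|I|/2$$

on every interval spent in this band. Hence $V$ never reaches $v$, is at most $\varsigma$ at some finite time, and never exceeds $2\varsigma$ afterward. This proves the statement about $r$.

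On $I=(0,T]$ with $T\to\infty$, (16) now bounds both $\gamma_x\nu_x/T$ and $\gamma_z\nu_z/T$ above by $\gamma C+o(1)$. By (17), their combination with coefficients $\gamma_x$ and $\gamma_z$ is $\gamma^2C+o(1)$. Both must therefore equal $\gamma C+o(1)$, which is (19). ∎

**Remark 3 (Selection of thresholds).** In the setting of Theorem 5, doubling both thresholds doubles the oscillation and saves no events to leading order. The total rate is smallest for $\gamma_x=\gamma_z$, which is $c_2\Omega=c_1\mu$ in [1].

For a constant attack, subtracting the equilibrium $w^e$ reduces (1) to the case $d=0$. Scaling the state and the thresholds together then leaves the event times unchanged. By Theorem 3, equal constant thresholds δ of *any* size give

$$R_x+R_z\le(4C_++o(1))\beta^2,\qquad\limsup_{t\to\infty}\|w-w^e\|=O(\beta\delta).$$

Against constant attacks, the oscillation can thus be made arbitrarily small within the same long-run event budget.

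## V. Examples

### A. The Five-Agent Network of [1]

Let $H=K=A$, and let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $-A$. Then $\sigma_j=a_j=\lambda_j$ and $\Gamma=\lambda_N$. A constant attack moves the equilibrium to $x^e=-A^{-1}d/(1+\beta^2)$. To leading order, the optimal admissible event rate is therefore proportional to the attenuation factor $1+\beta^2$. On every graph, the coefficient lies between $0.81\lambda_N$ and $\lambda_N$.

The simulations in [1] use this choice, in the original coordinates, with

$$A=\begin{bmatrix}-4&1&1&0&1\\1&-2&1&0&0\\1&1&-3&1&0\\0&0&1&-1&0\\1&0&0&0&-1\end{bmatrix}.$$

This matrix is nonresonant. With $u=1-\lambda$, the characteristic equation of $-A$ is

$$u^5+6u^4+6u^3-9u^2-2u+1=0.$$

Modulo 2, the left side is the irreducible polynomial $u^5+u^2+1$. The Galois group therefore contains a 5-cycle, and the rational linear relations among the $\lambda_j$ form a subspace of $\mathbb Q^5$ invariant under it. Any nonzero invariant subspace contains the all-ones vector or all vectors with zero sum. The first is excluded by $\sum_j\lambda_j=11$, and the second because the eigenvalues are distinct.

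Theorem 4 thus gives the exact rate region of this network, and Theorem 5 applies. Since $\lambda_5\approx4.923$, Lemma 1 gives $3.99<4C<4.93$, and the limiting oscillation contains at least two modes.

### B. The Condition on the Sampling Error

Theorem 4 is false if condition (ii) of Definition 1 is removed. Take $N=1$, $A=H=-1$ and $K=1$. Put $b=1+\|w(0)\|$ and $\delta=kb/\beta$, with $k>0$. Transmit $x$ when $|\mathrm{sat}_b(x)-\bar x|$ reaches δ, and use the same rule for $z$.

The threshold can first be reached only when $|x|\le b$. Hence $|\bar x|\le b$ and $|\bar x-\mathrm{sat}_b(x)|\le\delta$ at all times, and likewise for $z$. The function $\Psi=\int_0^x\mathrm{sat}_b+\int_0^z\mathrm{sat}_b$ satisfies

$$\dot\Psi\le-\Psi+b\bar D+\beta\big(\mathrm{sat}_b(x)\bar z-\mathrm{sat}_b(z)\bar x\big)\le-\Psi+b\bar D+2kb^2.$$

So (i) holds. Both states move at speed at most $\beta b+O(1)$, and therefore $R_x,R_z\le(1/k+o(1))\beta^2$, with $k$ arbitrary. This rule uses the event times to saturate the coupling, so it no longer emulates the linear design. It remains subject to Theorem 1.

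## VI. Conclusions and Future Remarks

We studied the communication needed by an auxiliary layer with zero-order holds in the high-gain limit. Under a state bound independent of β, inter-event times of order $\beta^{-2}$ are unavoidable. For admissible mechanisms and nonresonant coupling, we found the exact region of long-run rates and showed that layer-wise thresholds attain its interior. Within the admissible class, the saving over synchronous periodic sampling is below 19%, and it requires the layers to transmit at different times.

Several questions remain open. For resonant coupling, we located the boundary of the region only between the curves given by $C_-$ and $C_+$, which differ by a factor of at most $\pi^2/8$. We gave no rate of convergence in β, so the results are not numerical predictions at the moderate gains tested in [1]. The exact region for agent-wise triggers is also unknown. Finally, Lemma 2 traces the quadratic cost to the zero-order hold, which suggests seeking larger savings in the way the receiver reconstructs the signal.

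## Appendix: Admissibility of Periodic Sampling

Let both layers transmit with period $h=\tau/\beta^2$, where $\tau<2/\Gamma$. Write $\mathbf I$ for the identity matrix. Integrating (2) over one period from an event time $t$ gives

$$w(t+h)=\big(\mathbf I+h\beta J+hM+O(\beta^{-3})\big)w(t)+O(h\bar D).$$

By (7), the mean of $\exp(-Ju)M\exp(Ju)$ over $u$ is $M_0=-\mathrm{diag}\{a_1,\dots,a_N,a_1,\dots,a_N\}$. This mean is the orthogonal projection of $M$ onto the kernel of the skew-adjoint map $S\mapsto JS-SJ$. Hence $M-M_0=JS-SJ$ for some matrix $S$.

In the coordinates $(\mathbf I+S/\beta)w$, the one-step matrix becomes

$$\mathbf I+h\beta J+hM_0+O(\beta^{-3}).$$

Without the remainder, this matrix is normal, with eigenvalues $1-ha_j\pm\mathrm ih\beta\sigma_j$. Their squared moduli are $1-h(2a_j-\tau\sigma_j^2)+O(h^2)$. Since $\tau\sigma_j^2<2a_j$ for all $j$, the one-step matrix has norm at most $1-ch$ for some $c>0$ and all large β.

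It follows that $\|w\|=O(\|w(0)\|+\bar D)$ at the event times. Between them, $\|e\|=O\big((\|w(0)\|+\bar D)/\beta\big)$. Both conditions of Definition 1 hold. ∎
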